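\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\E{\mathbb{E}}
\newcommand\Real{\mathbb{R}}
\newcommand\Reg{\mathrm{Reg}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Bayes{\mathcal{B}}
\newcommand\PB{\mathcal{P}_B}

\title{When Approximate Operations Knowledge Is Enough:\\ Efficiency and Robustness in Distributional Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning can exploit operations knowledge by fitting a parametric family, such as exponential wait times, whose parameters vary with covariates. Two doubts surround the resulting gains: i) The family is only an approximation, often justified by weak convergence; and ii) The gains might be attainable without knowing it. We address both in terms of regret in the Continuous Ranked Probability Score (CRPS). The data are i.i.d.\ with bounded conditional absolute first moments, and the families are regular and identifiable with compact parameter sets.

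First, every algorithm has a robust counterpart that matches, at every parameter function, the regret the algorithm would have if the family were exact. For any $\delta>0$, the price is a factor $1+\delta$, a fraction $\delta$ of the $n$ observations, $\delta$ times the algorithm's average regret at smaller sample sizes, and a term of order $d^2+1/n$. Here $d^2$ is the misspecification measured by the CRPS itself. Second, for an arbitrary class of parameter functions, one forecaster that is not told the family matches the minimax regret of every $r$-smooth $k$-parameter family in the same sense, at an extra cost of order $n^{-2r/(2r+k)}$. Neither this order nor the order $d^2$ can be improved in general. We apply the first result to independently sampled waits from $M/G/1$ queues in heavy traffic. The forecasters come from a minimax argument and are not claimed to be computationally efficient.

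\medskip\noindent\textit{Key words:} Distributional Machine Learning, Misspecification, Adaptive Estimation, Minimax Regret, Heavy Traffic
\end{abstract}

\section{Introduction}

Distributional forecasts drive many operational decisions, from the wait announced to a patient to the staffing of a ward. One way to produce them is to take the form of the distribution from the operations literature and let machine learning (ML) estimate how its parameters depend on covariates. G\"urlek et al.\ (2024) do this with the boosted Generalized Normal Distribution (\textit{b}GND). On emergency department data, their forecasts of wait and service times beat Quantile Regression Forests (Meinshausen 2006) by 6.1\% and 8.8\% in CRPS. They prove consistency when the family is exact and the parameters are constant on the cells of a finite grid, and they leave efficiency open.

Two questions separate such findings from a theory of what operations knowledge is worth. First, does the gain survive when the knowledge is approximate? The exponential law for waits is a weak limit (Kingman 1962). Actual waits have an atom at zero and are recorded on a lattice, so their distribution is singular with respect to the model used to fit them. Second, is the knowledge needed at all? Beating one distribution-agnostic method does not show that all such methods must lose.

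For nonparametric covariate effects, these are largely questions about constants. Agnostic forecasts already attain the rate of mean regression over H\"older classes (Pic et al.\ 2023, Kunkel et al.\ 2026). What the family buys is a constant factor, so a guarantee that gives up an unspecified constant cannot tell whether the gain survives. Yet the exact constants are unknown for most ML algorithms and function classes.

In this paper we answer both questions by comparing regrets without computing them. We assume i.i.d.\ data, a bound on $\E(|Y|\mid X)$, and a regular identifiable family with a compact parameter set. Let $a_n$ be the regret of \emph{any} algorithm when the family is exact, and let $\bar a_n$ be the average of $a_0,\dots,a_{n-1}$. Proposition~\ref{prop:robust} gives a forecaster whose regret on the real data is at most
$$
(1+\delta)\,a_{\lfloor(1-\delta)n\rfloor}+\delta\,\bar a_n+C(d^2+1/n),
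$$
simultaneously for all parameter functions. The misspecification $d^2$ is measured in the weak CRPS metric, and $C$ does not depend on the algorithm or on the covariates. If $a_n\sim cn^{-\alpha}$ with $0<\alpha<1$, the whole gain therefore survives whenever $d^2=o(a_n)$.

Proposition~\ref{prop:adapt} then removes the knowledge. For any class of parameter functions, a single forecaster satisfies the analogous bound relative to the minimax regret of every $r$-smooth $k$-parameter family. The extra cost has order $n^{-2r/(2r+k)}$, that of one $k$-dimensional regression. So the family can be learned at no first-order cost whenever learning the covariate effects is polynomially harder than this regression. Proposition~\ref{prop:lower} shows that the orders $d^2$ and $n^{-2r/(2r+k)}$ cannot be improved in general.

The closest earlier results either restrict the model or give up the constant. In parametric models, robustness is compatible with near or full efficiency (Huber 1964, Beran 1977), and an unknown error law can be adapted to (Stone 1975, Bickel 1982). Linton and Xiao (2007) extend such adaptation to local polynomial regression. Exact nonparametric constants are known for special classes, notably ellipsoids (Pinsker 1980, Efromovich 2007). For general models, $\rho$-estimators are robust in Hellinger distance, with risk bounds that hold up to constant factors (Baraud and Birg\'e 2018). Dombry and Zaoui (2024) bound the error of fitting and aggregating models by CRPS. We know of no earlier result that keeps the leading constant for arbitrary algorithms or function classes under misspecification in the loss itself.

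Our method is to let an adviser who knows the truth convert the real data into data that follow the family exactly. The conversion reveals little information about the truth, and a few extra observations can replace that information. The last step builds on the chain rule arguments of Yang and Barron (1999) and Xu and Raginsky (2022), and on the bound for differences of mean squared errors in Wu and Verd\'u (2012). The new ingredients are the conversion and the use of the algorithm's own forecasts to bound what it reveals.

\section{Forecasts Based on Distributional Knowledge}

The data are $n$ independent copies of $(X,Y)\sim P$, where $Y$ is real and $X$ lies in a measurable space $\mathcal X$. The covariate law $P_X$ is unknown. We suppose only that all covariate laws under consideration have densities with respect to one fixed $\sigma$-finite measure. For $B\ge1$, let $\PB$ be the set of such $P$ with $\E(|Y|\mid X=x)\le B$ for all $x$.

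Let $H=L^2(\Real)$ with norm $\|\cdot\|$, and write $|\cdot|$ for Euclidean norms. Put $U_y=1_{[y,\infty)}-1_{[0,\infty)}$, so that $\|U_y-U_z\|^2=|y-z|$. We represent a law $Q$ with finite mean and distribution function $F_Q$ by
$$
f_Q=F_Q-1_{[0,\infty)}=\E_QU_Y\in H,\qquad \|f_Q\|^2\le\E_Q|Y|.
$$
Let $f_P(x)$ represent the conditional law of $Y$ given $X=x$. The CRPS of a forecast $g\in H$ at the outcome $y$ is $\|g-U_y\|^2$. The excess CRPS of a forecaster $\hat g$, which we call its \emph{regret}, is therefore
$$
\Reg(\hat g,P)=\E\|\hat g(X_0)-f_P(X_0)\|^2,
$$
where $X_0\sim P_X$ is independent of the data. We allow any values in $H$, because projection onto the closed convex set of representations of distribution functions can only reduce regret.

Distributional knowledge is a family $\varphi=\{Q_t:t\in T\}$ with $T=[0,1]^k$. Any compact box can be rescaled to this form. We write $f_t$ or $f^\varphi_t$ for $f_{Q_t}$. A \emph{parameter function} is a measurable map $\theta:\mathcal X\to T$, and under the \emph{exact law} we have $X\sim P_X$ and $Y\mid X\sim Q_{\theta(X)}$. Misspecification is measured by
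$$
d_\varphi(P,\theta)^2=\E\|f_P(X)-f^\varphi_{\theta(X)}\|^2 .
$$

\subsection{The Tension Between Efficiency and Robustness}

Consider exponential waits with mean $b$ and no covariates. The empirical distribution has regret $b/(2n)$. By the delta method, the likelihood fit has first-order regret $b/(4n)$, so knowing the family is worth a doubling of the sample.

This gain is fragile. Mixing in mass $\lambda$ at the point $b/\lambda$ moves the law by a squared distance of at most $2\lambda b$, but changes its mean to $(2-\lambda)b$. The limiting regret of the likelihood fit thus stays away from zero as $\lambda\to0$. Fitting by minimum CRPS avoids this, but raises the first-order regret under the exact law to $29b/(108n)$.

With one parameter, truncating the score resolves the tension. For an arbitrary algorithm there may be no score equation to repair, and no formula for the regret against which to check a repair. The construction below needs neither.

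\subsection{Converting Real Data into Exact Data}

For an integer $J\ge1$, define a random rounding $y^J$ of $y$ to the grid $\{i/J:|i|\le J^2\}$. Clip $y$ to $[-J,J]$ and move it to one of the two adjacent grid points, with probabilities that preserve its mean. Then, with probability $J^{-2}$, replace the result by a uniformly chosen grid point. Note that $\E|y-y^J|\le|y|+2$, and that $\E|y-y^J|\to0$ as $J\to\infty$.

Let $\pi(Q)$ be the probability vector of $Y^J$ when $Y\sim Q$. The probability of each grid point is a Lipschitz function of $y$ whose derivative vanishes outside $[-J,J]$. Integrating by parts, we find $\kappa\in(0,1]$ and $L\ge1$, depending only on $J$, such that for all laws with finite means
\begin{equation}\label{eq:pi}
\min_z\pi_z(Q)\ge\kappa,\qquad |\pi(Q)-\pi(Q')|\le L\|f_Q-f_{Q'}\|.
\end{equation}

\begin{algorithm}[ht]
\caption{Converting an observation $(X,Y)\sim P$, given $\theta$ and $\beta\in(0,1)$}\label{alg:convert}
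\begin{algorithmic}[1]
\STATE Set $p=\pi(P(\cdot\mid X))$ and $q=\pi(Q_{\theta(X)})$.
\STATE If $|p-q|\le\beta\kappa$, draw a grid point $Z$ with probabilities
$$(1-\beta)1\{z=Y^J\}+q_z-(1-\beta)p_z .$$
Otherwise draw $Z\sim q$.
\STATE Draw $\tilde Y$ from the law $Q_{\theta(X)}$ conditioned on its rounding being $Z$. Return $(Z,\tilde Y)$.
\end{algorithmic}
\end{algorithm}

The probabilities in step 2 of Algorithm~\ref{alg:convert} sum to one, and they are nonnegative by \eqref{eq:pi}. In both cases $Z\sim q$ given $X$, so $(X,\tilde Y)$ has the exact law. The conversion uses $P$ and $\theta$, and it is only a device for the proofs.

\section{Regret Guarantees}

Our results use the following conditions on the family. The third is needed only when the family is unknown.

\begin{assumption}\label{asm:score}
The laws $Q_t$ have positive densities $p_t$ with respect to a $\sigma$-finite measure $\nu$. These have an envelope $\bar p\ge p_t$ with $\int(1+|y|)\bar p\,d\nu<\infty$, and $t\mapsto\log(p_t/p_0)$ is continuously differentiable from $T$ into $L^2(\bar p\,d\nu)$.
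\end{assumption}

\begin{assumption}\label{asm:ident}
For some $c>0$, $\|f_t-f_{t'}\|\ge c|t-t'|$ for all $t,t'\in T$.
\end{assumption}

\begin{assumption}\label{asm:smooth}
For an integer $r\ge2$, the map $t\mapsto f_t\in H$ is $r$-smooth: its partial derivatives of order less than $r$ are bounded and Lipschitz. We call the largest of these bounds and Lipschitz constants its $r$-norm.
\end{assumption}

\begin{remark}
The exponential, normal and log-normal families satisfy all three conditions for every $r$, on compact parameter boxes where the scale is positive. So does the GND with $r=2$ and any fixed shape $\gamma\ge1$, including the Laplace case. Its densities have an envelope $Ce^{-c|y|^\gamma}$, its scores grow polynomially, and the weak derivative of its density is bounded with exponential tails. Assumption~\ref{asm:ident} holds in each case because $t\mapsto f_t$ is injective with continuous, linearly independent partial derivatives. None of the conditions requires densities that are continuous in $y$, and $\nu$ may differ between families.
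\end{remark}

Let $f^J_t$ represent the law of $Y^J$ under $Q_t$, and define
$$
K_J(t,t')=\KL(Q_t\,\|\,Q_{t'})-\KL(\pi(Q_t)\,\|\,\pi(Q_{t'})).
$$
By the chain rule, this is the average Kullback--Leibler divergence between the two conditional laws of $Y$ given $Y^J$. For $\eta\in(0,1]$, call a family satisfying Assumption~\ref{asm:score} \emph{$(B,J,\eta)$-regular} if, for all $t$ and $t'$,
\begin{gather}
\E_{Q_t}|Y|\le B,\qquad |t-t'|\le B\|f_t-f_{t'}\|,\label{eq:reg1}\\
K_J(t,t')\le\eta^2|t-t'|^2,\qquad \|(f_t-f^J_t)-(f_{t'}-f^J_{t'})\|\le\eta|t-t'|.\label{eq:reg2}
\end{gather}
Under Assumptions~\ref{asm:score} and~\ref{asm:ident}, \eqref{eq:reg1} holds for all large $B$. Lemma~\ref{lem:round} shows that for every $\eta$, \eqref{eq:reg2} holds for some $J$. In particular, $\eta$ can be chosen after $B$.

\subsection{Approximate knowledge of the family}

An \emph{algorithm} $A=(A_l)_{l\ge0}$ is any sequence of forecasters, one for each sample size. Examples are \textit{b}GND and NGBoost (Duan et al.\ 2020). We take $A$ to be deterministic, since averaging over its randomization can only reduce regret. Let $a_l=a_l(P_X,\theta)$ be the regret of $A_l$ under the exact law, and let $\bar a_n=n^{-1}\sum_{l<n}a_l$.

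\begin{proposition}\label{prop:robust}
Let $\varphi$ satisfy Assumptions~\ref{asm:score} and~\ref{asm:ident}, and fix $B\ge1$ and $\delta\in(0,1)$. There is a constant $C=C(\varphi,B,\delta)$ with the following property. For every algorithm $A$ and every $n\ge1$, there is a forecaster $\hat g_n$ such that, for all $P\in\PB$ and all parameter functions $\theta$,
$$
\Reg(\hat g_n,P)\le(1+\delta)\,a_{\lfloor(1-\delta)n\rfloor}(P_X,\theta)+\delta\,\bar a_n(P_X,\theta)+C\{d_\varphi(P,\theta)^2+1/n\}.
$$
\end{proposition}

We first prove the bound on average under every finitely supported prior. Let $\omega$ be a random index with finitely many values, each of which determines a law $P\in\PB$. For data $D$ that are independent of $X_0$ given $\omega$, the Bayes regret is
$$
\Bayes(D)=\E\big\|f_P(X_0)-\E\{f_P(X_0)\mid D,X_0\}\big\|^2 .
$$
The first lemma trades advice $S$ for observations. We write $I$ for mutual information.

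\begin{lemma}\label{lem:advice}
Given $\omega$, let $O_1,\dots,O_m$ be independent observations from $P$ that are independent of $(D,S)$. Then
$$
\Bayes(D,O_1,\dots,O_m)\le\Bayes(D,S)+\frac{4B}{m}\,I(\omega;S\mid D).
$$
\end{lemma}

\begin{proof}
Let $Q$ and $Q'$ have absolute first moments at most $B$. Their squared Hellinger distance $h^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ is at most $\KL(Q\|Q')$. By Cauchy--Schwarz, $\{Q(E)-Q'(E)\}^2\le2h^2\{Q(E)+Q'(E)\}$ for every Borel set $E$. Take $E=(y,\infty)$ for $y\ge0$ and $E=(-\infty,y]$ for $y<0$. Integrating over $y$ gives
\begin{equation}\label{eq:klcrps}
\|f_Q-f_{Q'}\|^2\le4B\,\KL(Q\|Q').
\end{equation}

Write $D_i=(D,O_1,\dots,O_i)$, and use the covariate of $O_{i+1}=(X,Y)$ as the test point. The Bayes forecasts from $D_i$ and from $(D_i,S)$ represent the conditional laws of $Y$ given $(D_i,X)$ and given $(D_i,S,X)$. Both laws are mixtures of conditional laws from $\PB$, so \eqref{eq:klcrps} applies. By orthogonality, the two Bayes regrets differ by the mean squared distance between these forecasts. Hence
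$$
\Bayes(D_i)-\Bayes(D_i,S)\le4B\,I(S;Y\mid D_i,X)\le4B\,I(S;O_{i+1}\mid D_i).
$$
The left side is at least $\Bayes(D_m)-\Bayes(D,S)$. Summing over $0\le i<m$, the information terms add up to $I(S;O_1,\dots,O_m\mid D)$. This is at most $I(S;\omega\mid D)$ by data processing.
\end{proof}

The second lemma bounds the information in the converted data. Suppose that $\omega$ also determines a parameter function $\theta$ and a label $c$ with at most $M$ values. Attach to each label a $(B,J,\eta)$-regular family $\psi$ and an algorithm $A$. Let $a_l$ be the regret of $A_l$ under the exact law for $(P_X,\theta,\psi)$.

Let $D$ consist of at least $n_1$ independent observations from $P$, together with their roundings. The roundings do not change any posterior. Apply Algorithm~\ref{alg:convert} for $\psi$, with $\beta=\kappa\eta^2/(2L^2)$, independently to the first $n_1$ observations, and set $S=(c,(Z_i,\tilde Y_i)_{i\le n_1})$.

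\begin{lemma}\label{lem:cost}
With $p$ and $q$ as in Algorithm~\ref{alg:convert}, and $C$ depending only on $J$ and $\eta$,
$$
I(\omega;S\mid D)\le\log M+8B^2\eta^2\sum_{l<n_1}\E a_l+Cn_1\,\E|p-q|^2 .
$$
\end{lemma}

\begin{proof}
The information is at most the expected divergence of the law of $S$ given $(\omega,D)$ from any reference law that depends only on $D$. We build the reference law sequentially. It first draws $c$ uniformly, which contributes at most $\log M$.

At step $i$, run $A_{i-1}$ on $(X_j,\tilde Y_j)_{j<i}$. Let $\hat t$ be a measurable minimizer of $\|f^\psi_t-A_{i-1}(X_i)\|$ over the compact set $T$, and put $\hat q=\pi(Q_{\hat t})$. The reference law draws $Z_i$ with probabilities $(1-\beta)1\{z=Y_i^J\}+\beta\hat q_z$. It then draws $\tilde Y_i$ from $Q_{\hat t}$ conditioned on its rounding being $Z_i$.

Let $e=\|f^\psi_{\hat t}-f^\psi_{\theta(X_i)}\|$. The choice of $\hat t$ gives $e\le2\|A_{i-1}(X_i)-f^\psi_{\theta(X_i)}\|$. Given $\omega$, the converted pairs are i.i.d.\ from the exact law, so $\E e^2\le4\,\E a_{i-1}$.

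Every reference probability for $Z_i$ is at least $\beta\kappa$. If $|p-q|\le\beta\kappa$, bounding $\KL$ by the $\chi^2$ divergence and using \eqref{eq:pi} shows that $Z_i$ contributes at most
$$
\frac{|\beta(q-\hat q)+(1-\beta)(q-p)|^2}{\beta\kappa}\le\eta^2e^2+\frac{2|p-q|^2}{\beta\kappa}.
$$
Otherwise it contributes at most $\log\{1/(\beta\kappa)\}\le(\beta\kappa)^{-3}|p-q|^2$.

Given $\omega$, $X_i$ and the earlier converted pairs, $Z_i$ has law $q$. Averaging over $Z_i$, the contribution of $\tilde Y_i$ is therefore $K_J(\theta(X_i),\hat t)\le B^2\eta^2e^2$. Step $i$ thus contributes at most $2B^2\eta^2\E e^2+C\,\E|p-q|^2$, and the chain rule completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Enlarge $B$ so that \eqref{eq:reg1} holds. Choose $\eta$ with $(1+\eta)^2\le1+\delta$ and $64B^3\eta^2\le\delta^2$, and take $J$ from Lemma~\ref{lem:round}. Put $m=\lceil\delta n\rceil$, $n_1=n-m=\lfloor(1-\delta)n\rfloor$ and $d=d_\varphi(P,\theta)$. We may ignore pairs $(P,\theta)$ for which the claimed bound is infinite.

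First restrict to laws with $Y\in n^{-1}\mathbb Z$. These form a dominated set. Take a finitely supported prior on $\omega=(P,\theta)$, let $D$ hold the first $n_1$ observations with their roundings, and form $S$ with $M=1$ and $\psi=\varphi$. Running $A_{n_1}$ on the converted data shows that
$$
\Bayes(D,S)\le\E\{(1+\eta)a_{n_1}+(1+\eta^{-1})d^2\}.
$$
By \eqref{eq:pi}, $\E|p-q|^2\le L^2\E d^2$. Apply Lemma~\ref{lem:advice} to the last $m$ observations and use Lemma~\ref{lem:cost}. The Bayes regret from the $n$ real observations is then at most $\E b(\omega)$, where
$$
b(\omega)=(1+\eta)a_{n_1}+32B^3\eta^2\delta^{-1}\bar a_n+Cd^2 .
$$
The prior was arbitrary, so Lemma~\ref{lem:minimax} gives one forecaster with regret at most $b(\omega)$ for every $\omega$.

For general $P\in\PB$, round each outcome toward zero to a multiple of $1/n$ and apply this forecaster. The rounded law is in $\PB$, and $f_P(x)$ moves by at most $n^{-1/2}$ in norm. The regret is hence at most
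$$
(1+\eta)^2a_{n_1}+64B^3\eta^2\delta^{-1}\bar a_n+C(d^2+1/n),
$$
which gives the claim by the choice of $\eta$.
\end{proof}

\subsection{No knowledge of the family}

Let $\Theta$ be any nonempty set of pairs $(P_X,\theta)$. It may describe smooth functions, sparse additive models or tree ensembles, and the functions may have jumps. Let $R_n(\varphi)$ be the minimax regret over $\Theta$ when $\varphi$ is known and exact. It is nonincreasing in $n$. Put $\bar R_n(\varphi)=n^{-1}\sum_{l<n}R_l(\varphi)$.

\begin{proposition}\label{prop:adapt}
There are forecasters $\hat g_n$, depending only on $k$ and $\Theta$, with the following property. For every family $\varphi$ satisfying Assumptions~\ref{asm:score}--\ref{asm:smooth}, every $B\ge1$ and every $\delta\in(0,1)$, there is a constant $C=C(\varphi,r,B,\delta)$ such that
$$
\Reg(\hat g_n,P)\le R_{\lfloor(1-\delta)n\rfloor}(\varphi)+\delta\bar R_n(\varphi)+C\big\{d_\varphi(P,\theta)^2+n^{-2r/(2r+k)}\big\}
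$$
for all $n\ge1$, all $P\in\PB$ and all $\theta$ with $(P_X,\theta)\in\Theta$. The constant does not depend on $\Theta$.
\end{proposition}

\begin{proof}
We first treat one class of families, and then select among the classes.

\emph{Step 1: Grouping the families.} Fix $r$, $B$, $J$, $\eta$ and $\delta\le1/10$. Constants in Steps 1 and 2 depend only on these and on $k$. Let $\mathcal C$ be the set of $(B,J,\eta)$-regular families with $r$-norm at most $B$. For $n\ge10$, put $m=\lceil\delta n\rceil$, $n_1=n-2m$, $\epsilon=n^{-r/(2r+k)}$ and
$$
b(\varphi)=(1+\eta)(1+4B\eta)^2R_{n_1}(\varphi)+32B^3\eta^2\delta^{-1}\bar R_n(\varphi).
$$

The coordinates of $\pi(Q_t)$ are continuous affine functionals of $f_t$. As functions of $t$, they therefore lie in a fixed H\"older ball of order $r$. Such a ball has uniform metric entropy $O(\epsilon^{-k/r})$ at scale $\epsilon$ (van der Vaart and Wellner 1996, Theorem 2.7.1). We can thus partition $\mathcal C$ into $M$ cells, with $\log M\le C\epsilon^{-k/r}=Cn\epsilon^2$, so that within a cell the vectors $\pi(Q_t)$ differ by at most $\epsilon$ for all $t$.

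As before, restrict to $P\in\PB$ with $Y\in n^{-1}\mathbb Z$. Take a finitely supported prior on $\omega=(P,\theta,\varphi)$, with $(P_X,\theta)\in\Theta$ and $\varphi\in\mathcal C$, and write $d=d_\varphi(P,\theta)$. Let $c$ be the cell of $\varphi$. Among the families in that cell with positive prior probability, fix one, $\psi$, that minimizes $b$. Then $\psi$ is determined by $c$, and $b(\psi)\le b(\varphi)$.

Let $A_l$ be minimax forecasters for $\psi$ with $\|A_l(x)\|^2\le B$. These exist by Lemma~\ref{lem:minimax}. Let $D$ hold the first $n_1+m$ observations with their roundings, and form $S$ from the first $n_1$. Since $|p-q|\le L\|f_P(X)-f^\varphi_{\theta(X)}\|+\epsilon$, Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:info}
\frac{4B}{m}I(\omega;S\mid D)\le\E\{32B^3\eta^2\delta^{-1}\bar R_n(\psi)+C(d^2+\epsilon^2)\}.
\end{equation}

\emph{Step 2: Correcting for the change of family.} Let $g$ be the output of $A_{n_1}$ on the converted data. It estimates $f^\psi_\theta$, so we must still learn $\Delta_t=f^\varphi_t-f^\psi_t$. Let $\hat\theta(x)$ be a measurable minimizer of $\|f^\psi_t-g(x)\|$, and put $e(x)=\|g(x)-f^\psi_{\theta(x)}\|$. Then $|\hat\theta-\theta|\le2Be$ by \eqref{eq:reg1}.

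By \eqref{eq:reg2}, $\Delta$ is a $2\eta$-Lipschitz map plus the difference between the rounded families. That difference has norm at most $C\epsilon$, because $\varphi$ and $\psi$ share a cell. Hence $\|\Delta_\theta-\Delta_{\hat\theta}\|\le4B\eta e+C\epsilon$.

Divide $T$ into $\lceil\epsilon^{-1/r}\rceil^k$ equal cubes. The real piecewise polynomials of degree less than $r$ on these cubes have a basis of size $N\le C\epsilon^{-k/r}$. Taylor's theorem gives a combination $\Pi$ of the basis functions, with coefficients in $H$, such that $\sup_t\|\Delta_t-\Pi_t\|\le C\epsilon$. At every $x$ we therefore have
$$
\|f_P-g-\Pi_{\hat\theta}\|\le(1+4B\eta)e+\|f_P-f^\varphi_\theta\|+C\epsilon .
$$

Now condition on $\omega$, $S$ and the first $n_1$ observations. Apply Lemma~\ref{lem:fw} to the other $m$ observations in $D$. The responses are $U_Y-g(X)$, whose conditional second moment is at most $4B$, and the features are the basis functions evaluated at $\hat\theta(X)$. Add the resulting predictor to $g$. This forecast uses only $(D,S)$, and $N/m\le C\epsilon^2$, so
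\begin{equation}\label{eq:withadvice}
\Bayes(D,S)\le\E\{(1+\eta)(1+4B\eta)^2R_{n_1}(\psi)+C(d^2+\epsilon^2)\}.
\end{equation}

Apply Lemma~\ref{lem:advice} to the last $m$ observations. By \eqref{eq:info}, \eqref{eq:withadvice} and $b(\psi)\le b(\varphi)$, the Bayes regret from the real sample is at most $\E\{b(\varphi)+C(d^2+\epsilon^2)\}$. Use Lemma~\ref{lem:minimax} and remove the lattice restriction as before. We obtain a forecaster, bounded in squared norm by $B$, whose regret is at most
\begin{equation}\label{eq:oneclass}
(1+\eta)b(\varphi)+C(d^2+\epsilon^2)\qquad\text{for all }\varphi\in\mathcal C.
\end{equation}

\emph{Step 3: Selecting a class.} Enumerate the tuples $(r,B,J,1/\eta,1/\delta)$ of positive integers with $r\ge2$ and $1/\delta\ge10$, so that the $j$th has $B\le j$. Hold out $m'=\lceil n/\log n\rceil$ observations. From the rest, compute the forecasters $g_1,\dots,g_{M'}$ for the first $M'=\lceil\log n\rceil$ tuples. Let $\hat g_n=g_{\hat\jmath}$ be the one with the smallest held-out CRPS. For the finitely many $n$ that are too small for this recipe, set $\hat g_n=0$.

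Let $P\in\PB$, fix an index $*\le M'$, and condition on the candidates. Let $e_j$ be the $L^2(P_X;H)$ distance from $g_j$ to $f_P$. On one observation, the CRPS of $g_j$ minus that of $g_*$ is $\langle g_j-g_*,\,g_j+g_*-2U_Y\rangle$. This has mean $e_j^2-e_*^2$ and second moment at most $8(M'+B)(e_j+e_*)^2$.

Let $\xi_j$ be the absolute deviation of its held-out average from its mean, divided by $e_j+e_*$, with $0/0=0$. Then $\xi=\max_j\xi_j$ satisfies $\E\xi^2\le8M'(M'+B)/m'$. The held-out average is nonpositive at $\hat\jmath$, so $e_{\hat\jmath}^2-e_*^2\le\xi(e_{\hat\jmath}+e_*)$. Thus $e_{\hat\jmath}\le e_*+\xi$, and
\begin{equation}\label{eq:select}
\Reg(\hat g_n,P)\le(1+\eta)\Reg(g_*,P)+C(\log n)^3/n .
\end{equation}

Finally, take $\varphi$ and $B$ as in the statement, and write $\delta_0$ for the tolerance there. Enlarge $B$ to an integer that satisfies \eqref{eq:reg1} and bounds the $r$-norm. Choose an admissible $\delta\le\delta_0/3$, then a small $\eta$, and then $J$ from Lemma~\ref{lem:round}. Let $*$ index this tuple. For large $n$ we have $*\le M'$, and the sample sizes $n'=n-m'$ and $n_1=n'-2\lceil\delta n'\rceil$ satisfy $n_1\ge(1-3\delta)n\ge n/2$. Monotonicity then gives $R_{n_1}\le2\bar R_n$ and $\bar R_{n'}\le2\bar R_n$. If $\eta$ is small enough in terms of $B$ and $\delta$, it follows that, at sample size $n'$,
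$$
(1+\eta)^2b(\varphi)\le R_{\lfloor(1-\delta_0)n\rfloor}(\varphi)+\delta_0\bar R_n(\varphi).
$$
Combining this with \eqref{eq:oneclass} and \eqref{eq:select} proves the claim for large $n$. The regret is bounded for the remaining $n$, so these are absorbed into $C$.
\end{proof}

\begin{corollary}\label{cor:sharp}
In Proposition~\ref{prop:adapt}, suppose that $R_n(\varphi)\asymp n^{-\alpha}(\log n)^{\alpha'}$ with $0<\alpha<2r/(2r+k)$ and $\alpha'\in\Real$. Let $d_n^2=o(R_n(\varphi))$. Then, uniformly over $P\in\PB$ and $(P_X,\theta)\in\Theta$ with $d_\varphi(P,\theta)\le d_n$,
$$
\Reg(\hat g_n,P)\le\{1+o(1)\}\,R_{n-o(n)}(\varphi).
$$
If $R_n(\varphi)$ is regularly varying, the right side equals $\{1+o(1)\}R_n(\varphi)$.
\end{corollary}

\begin{proof}
Here $\bar R_n=O(R_n)$, and the last term in Proposition~\ref{prop:adapt} is $o(R_n)$ for each $\delta$. Let $\delta\to0$ slowly.
\end{proof}

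The next result, proved in the Appendix, shows that the two remainder terms have the right order. It also shows that knowing the family can change the rate when the covariate effects are simple.

\begin{proposition}\label{prop:lower}
Fix $k\ge1$ and $r\ge2$. Let $X$ be uniform on $T$, let $\theta(x)=x$, and let $\Theta$ consist of this one pair, so that $R_n(\varphi)=0$ for every family. There is $c>0$ such that:
\begin{enumerate}
\item[i)] For some $\varphi$ satisfying Assumptions~\ref{asm:score}--\ref{asm:smooth}, all $n\ge1$ and all $d\in(0,1]$, every forecaster has regret at least $cd^2$ under some $P\in\mathcal P_{k+1}$ with $d_\varphi(P,\theta)\le d$.
\item[ii)] There is a set of families, sharing the same constants in Proposition~\ref{prop:adapt}, such that for all $n\ge1$ every forecaster has regret at least $cn^{-2r/(2r+k)}$ under the exact law of one of them.
\end{enumerate}
\end{proposition}

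\subsection{Supporting results}

\subsubsection{Information lost by rounding.}

\begin{lemma}\label{lem:round}
Under Assumption~\ref{asm:score}, for every $\eta>0$, \eqref{eq:reg2} holds for all large $J$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|_*$ for the norm of $L^2(\bar p\,d\nu)$, and put $h=t'-t$ and $\Lambda=\log(p_{t'}/p_t)$. Then $\|\Lambda\|_*\le C|h|$ and $|p_{t'}-p_t|\le\bar p\,|\Lambda|$. The norm in \eqref{eq:reg2} is at most
$$
\int\E\|U_y-U_{y^J}\|\,|p_{t'}-p_t|\,d\nu\le\Big(\int\E|y-y^J|\,\bar p\,d\nu\Big)^{1/2}\|\Lambda\|_* .
$$
The first factor tends to zero by dominated convergence, which proves the second inequality in \eqref{eq:reg2}.

For the first inequality, let $u=u(Y^J)$ be any function of the rounding with $|u|\le1$. Using $\log s\le s-1$, and then $e^s-1-s\le\frac12s^2\max(1,e^s)$, we get
\begin{align}
K_J(t,t')&=\E_{Q_t}\big\{-\Lambda+\log\E_{Q_t}(e^\Lambda\mid Y^J)\big\}\le\E_{Q_t}\big\{e^{\Lambda-u}-1-(\Lambda-u)\big\}\notag\\
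&\le\frac32\int\E\{\Lambda(y)-u(y^J)\}^2\,\bar p\,d\nu,\label{eq:KJ}
\end{align}
because $p_t\max(1,e^{\Lambda-u})\le3\bar p$.

Let $s_t$ be the gradient of $\log(p_t/p_0)$. These gradients form a compact set in $L^2(\bar p\,d\nu;\Real^k)$. Each is therefore within $\eta/4$ of one of finitely many bounded continuous functions $v$. For large $J$, all of these satisfy $\int\E|v(y)-v(y^J)|^2\bar p\,d\nu\le\eta^2/16$. There is also $h_0>0$, independent of $J$, such that $|h|\le h_0$ implies $\|\Lambda-h\cdot s_t\|_*\le\eta|h|/4$ and $|h\cdot v|\le1$. For such $h$, taking $u=h\cdot v$ in \eqref{eq:KJ} gives $K_J\le\frac32(3\eta|h|/4)^2\le\eta^2|h|^2$.

For $|h|\ge h_0$ it suffices to show that $K_J\to0$ uniformly. By compactness, it is enough to consider $(t_J,t'_J)\to(t,t')$ along a subsequence. The divergence $\KL(Q_t\|Q_{t'})=-\int\Lambda p_t\,d\nu$ is continuous in $(t,t')$ by the bounds above. The roundings of $Q_{t_J}$ and $Q_{t'_J}$ converge weakly to $Q_t$ and $Q_{t'}$. Since $\KL$ is jointly lower semicontinuous under weak convergence, $\limsup K_J(t_J,t'_J)\le0$.
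\end{proof}

\subsubsection{From priors to a single forecaster.}

The following is a form of the classical minimax theorem (Le Cam 1986).

\begin{lemma}\label{lem:minimax}
Let each $\omega$ in an arbitrary set determine a number $b(\omega)$ and a law in $\PB$, and suppose that these laws are dominated by a $\sigma$-finite measure. Suppose also that the Bayes regret from $n$ observations is at most $\E b(\omega)$ under every finitely supported prior. Then some forecaster with $\|\hat g(x)\|^2\le B$ has regret at most $b(\omega)$ for all $\omega$.
\end{lemma}

\begin{proof}
Let $\mu$ be a probability measure that dominates all the joint laws of the sample and $X_0$. The forecasters with $\|\hat g\|^2\le B$ form a closed, bounded and convex subset $\mathcal G$ of $L^2(\mu;H)$, which is therefore weakly compact. It contains all Bayes forecasts. Each regret is convex on $\mathcal G$ and is norm continuous by bounded convergence, so its sublevel sets are weakly closed.

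Fix finitely many $\omega$ and $\tau>0$. The vectors that dominate the regret vector of some member of $\mathcal G$ form a convex set. If this set missed $(b(\omega)+\tau)_\omega$, a separating hyperplane would give a prior with Bayes regret at least $\E b+\tau$, which is impossible. The sets of forecasters with regret at most $b(\omega)+\tau$ at $\omega$ thus have the finite intersection property. By compactness they have a common element.
\end{proof}

\subsubsection{Regression without design assumptions.}

The last lemma uses the predictor of Forster and Warmuth (2002); see also Mourtada et al.\ (2021). We include the argument for responses in $H$.

\begin{lemma}\label{lem:fw}
Let $w_1,\dots,w_N$ be bounded real functions on $\mathcal X$. Let $V\in H$ satisfy $\E(\|V\|^2\mid X)\le\sigma^2$, and put $v(x)=\E(V\mid X=x)$. There is a predictor $\hat v$, computed from the features and $m$ independent copies of $(X,V)$, with
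$$
\E\|\hat v(X_0)-v(X_0)\|^2\le\inf_{c_1,\dots,c_N\in H}\E\Big\|\sum_jw_j(X)c_j-v(X)\Big\|^2+\frac{2\sigma^2N}{m+1}.
$$
\end{lemma}

\begin{proof}
Include the test pair $(X_0,V_0)$. Let $(h_{ij})$ be the least-squares hat matrix of all $m+1$ points, with diagonal entries $h_i$ and residuals $\varrho_i$. Predict $V_i$ by $\hat v_i=(1-h_i)\sum_{j\ne i}h_{ij}V_j$, and set $\hat v(X_0)=\hat v_0$. Then
$$
V_i-\hat v_i=(1-h_i)\varrho_i+h_i(2-h_i)V_i .
$$
Since $(1-h_i)^2+h_i(2-h_i)=1$, Cauchy--Schwarz gives $\|V_i-\hat v_i\|^2\le\|\varrho_i\|^2+2h_i\|V_i\|^2$. Average over $i$ and use exchangeability. The residual sum of squares is at most that of any fixed coefficients, and $\E\sum_ih_i\|V_i\|^2\le\sigma^2N$. Subtracting $\E\|V-v(X)\|^2$ from both sides gives the claim.
\end{proof}

\section{Forecasting Wait Times in Heavy Traffic}

We now apply Proposition~\ref{prop:robust} to the exponential approximation for waits. Let $W$ be the stationary wait in a first-come-first-served $M/G/1$ queue with load $\rho\in(0,1)$ and service times with a finite third moment. By the Pollaczek--Khinchine formula, $W$ is a sum of $N$ independent residual service times, where $\Pr(N=l)=(1-\rho)\rho^l$ for $l\ge0$. Let $\mu_1$ and $\mu_2$ be the first two moments of a residual service time.

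The following is a CRPS version of known bounds for geometric sums (Brown 1990). Its proof uses the equilibrium transform, as in Pek\"oz and R\"ollin (2011) and Gaunt and Walton (2020).

\begin{lemma}\label{lem:queue}
If $G$ is the exponential distribution function with mean $b=\E W$, then
$$
\|F_W-G\|^2\le\tfrac34(1-\rho)\,\mu_2^2/\mu_1^3 .
$$
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of a residual service time. Let $E$ be independent of $W$ and have the equilibrium law of a residual service time. Then $\chi_E(u)=\{\chi(u)-1\}/(iu\mu_1)$ and $\E E=\mu_2/(2\mu_1)$. From $\chi_W=(1-\rho)/(1-\rho\chi)$ and $b=\rho\mu_1/(1-\rho)$ we get $\chi_W-1=ibu\,\chi_W\chi_E$. Hence
$$
\chi_W-\frac1{1-ibu}=\frac{ibu}{1-ibu}\,(\chi_W\chi_E-\chi_W).
$$
The multiplier has modulus at most one, so Plancherel's identity gives $\|F_W-G\|\le\|F_W-F_{W+E}\|$.

The function $F_W(y)-F_{W+E}(y)=\Pr(y-E<W\le y)$ is nonnegative and has integral $\E E$. Consider the renewal process of residual service times, including the epoch at zero. By Lorden's (1970) inequality, an interval of length $s$ contains on average at most $s/\mu_1+\mu_2/\mu_1^2$ of its epochs. The function is therefore at most $(1-\rho)\,3\mu_2/(2\mu_1^2)$. Multiplying this bound by the integral proves the claim.
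\end{proof}

Now let the load $\rho(x)\ge1/2$ and the service distribution depend on the covariates. Let $\tau>0$ be the scale of the spare capacity. Suppose that $\{1-\rho(x)\}/\tau$, $\mu_1(x)$ and $\mu_2(x)$ are bounded away from zero and infinity, uniformly in $x$ and $\tau$. The scaled wait $Y=\tau W$ then has conditional mean $\theta(x)$ in a fixed compact subinterval of $(0,\infty)$.

\begin{corollary}\label{cor:queue}
Suppose that the $n$ records are independent. Let $A$ be any algorithm, with regret $a_l$ on exactly exponential data with mean function $\theta$. For every $\delta\in(0,1)$, there is a forecaster, not depending on $\tau$ or on the particular queues, whose regret for $Y$ is at most
$$
(1+\delta)\,a_{\lfloor(1-\delta)n\rfloor}+\delta\,\bar a_n+C(\tau^2+1/n).
$$
Here $C$ depends only on $\delta$ and the bounds above. The same holds if $W$ is rounded down to whole time units.
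\end{corollary}

\begin{proof}
Scaling by $\tau$ multiplies squared distances by $\tau$, so Lemma~\ref{lem:queue} gives $d^2\le C\tau^2$. Let $F$ and $G$ be the true and exponential distribution functions after scaling. Rounding replaces $F(y)$ by a value between $F(y)$ and $F(y+\tau)$. The distance to $G$ is then at most $2\|F-G\|+\tau\|G'\|\le C\tau$. In both cases, apply Proposition~\ref{prop:robust}.
\end{proof}

If $a_n\asymp n^{-\alpha}$ with $0<\alpha<1$, the heavy-traffic error is negligible once $\tau=o(n^{-\alpha/2})$. A bound with a squared Hellinger remainder would require $\tau=o(n^{-\alpha})$, because the atom at zero has mass of order $\tau$. For rounded waits such a bound would be vacuous.

\section{Discussion}

For regular families and nonparametric rates, the statistical benefit of a parametric family does not depend on its being exact. It is enough that the family's CRPS error be small compared with the estimation error. In the minimax sense, the benefit does not even depend on knowing the family, provided that it is smooth and the covariate effects are sufficiently hard to learn. In that regime the valuable fact is that \emph{some} low-dimensional family nearly describes the outcomes. Since the CRPS is twice the quantile loss averaged over quantile levels (Gneiting and Ranjan 2011), the same conclusions hold for newsvendor costs averaged uniformly over the critical ratio.

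These conclusions are compatible with the empirical gains in G\"urlek et al.\ (2024), which compare particular algorithms at a finite sample size. Our constants may be large when $\delta$ is small, and our forecasters are defined through a compactness argument. Knowing the family can thus still save data at moderate sample sizes, and it can save computation.

Three problems remain. The averaged-regret term prevents sharp conclusions at the parametric rate $1/n$. Our independence assumption excludes successive waits from one queue. Finally, it is open whether a computationally efficient method, such as a boosting algorithm, can attain the bounds proved here.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}

For $(t,u)\in T\times[0,1]$, define a law $Q_{t,u}$ on $\{0,\dots,k+1\}$. It puts mass $(1+t_l)/(2k+4)$ on $l=1,\dots,k$, mass $(1+u)/(2k+4)$ on $k+1$, and the rest on $0$. All masses are at least $1/(2k+4)$. This $(k+1)$-parameter family satisfies Assumption~\ref{asm:score}, the map $(t,u)\mapsto f_{t,u}$ is affine and injective, and $\KL(Q_{t,u}\|Q_{t,u'})\le C(u-u')^2$.

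Divide $T$ into $N^k$ equal cubes with lower corners $x_i$. Let $w$ be a nonzero smooth function with $0\le w\le1$, supported in the open unit cube. For $\lambda\in(0,1]$ and $\sigma\in\{0,1\}^{N^k}$, put
$$
u_\sigma(x)=\lambda\sum_i\sigma_i\,w(N(x-x_i)).
$$
Let $P_\sigma$ have $X$ uniform and $Y\mid X=x\sim Q_{x,u_\sigma(x)}$. Changing one $\sigma_i$ changes $f_{P_\sigma}$ only on cube $i$, by an integrated squared distance of at least $c\lambda^2N^{-k}$. The divergence between the two sample laws is at most $Cn\lambda^2N^{-k}$.

If $n\lambda^2N^{-k}\le1$, every test between two such neighbours therefore has error probabilities that sum to at least a positive constant. Summing over the cubes, as in Assouad's lemma (Tsybakov 2009, Theorem 2.12), shows that every forecaster has regret at least $c\lambda^2$ under some $P_\sigma$.

For i), take $\varphi=\{Q_{t,0}\}$, so that $d_\varphi(P_\sigma,\theta)\le C\lambda$. Let $\lambda$ be a small multiple of $d$, and take $N$ large.

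For ii), take $N=\lceil n^{1/(2r+k)}\rceil$ and $\lambda=N^{-r}$. Then $P_\sigma$ is the exact law of the family $\{Q_{t,u_\sigma(t)}\}$. The functions $u_\sigma$ have $r$-norms bounded uniformly in $n$ and $\sigma$, and in particular they share a Lipschitz constant. These families therefore satisfy \eqref{eq:reg1} and Assumption~\ref{asm:smooth} with a common $B$. Applying Lemma~\ref{lem:round} to $\{Q_{t,u}\}$ shows that, for each $\eta$, they also satisfy \eqref{eq:reg2} with a common $J$. The constant in Proposition~\ref{prop:adapt} depends on a family only through the tuple chosen in Step 3, so it can be taken the same for all of them. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud Y, Birg\'e L (2018) Rho-estimators revisited: General theory and applications. \emph{Ann. Statist.} 46(6B).

Beran R (1977) Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5(3).

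Bickel PJ (1982) On adaptive estimation. \emph{Ann. Statist.} 10(3).

Brown M (1990) Error bounds for exponential approximations of geometric convolutions. \emph{Ann. Probab.} 18(3).

Dombry C, Zaoui A (2024) Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. arXiv:2411.13974.

Duan T, Avati A, Ding DY, Thai KK, Basu S, Ng A, Schuler A (2020) NGBoost: Natural gradient boosting for probabilistic prediction. \emph{Proc. ICML}.

Efromovich S (2007) Conditional density estimation in a regression setting. \emph{Ann. Statist.} 35(6).

Forster J, Warmuth MK (2002) Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64(1).

Gaunt RE, Walton N (2020) Stein's method for the single server queue in heavy traffic. \emph{Statist. Probab. Lett.} 156.

Gneiting T, Ranjan R (2011) Comparing density forecasts using threshold- and quantile-weighted scoring rules. \emph{J. Bus. Econom. Statist.} 29(3).

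G\"urlek R, de V\'ericourt F, Lee DKK (2024) Boosted generalized normal distributions: Integrating machine learning with operations knowledge. arXiv:2407.19092.

Huber PJ (1964) Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35(1).

Kingman JFC (1962) On queues in heavy traffic. \emph{J. Roy. Statist. Soc. B} 24(2).

Kunkel L, Trabs M, Gneiting T (2026) Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Le Cam L (1986) \emph{Asymptotic Methods in Statistical Decision Theory} (Springer).

Linton O, Xiao Z (2007) A nonparametric regression estimator that adapts to error distribution of unknown form. \emph{Econometric Theory} 23(3).

Lorden G (1970) On excess over the boundary. \emph{Ann. Math. Statist.} 41(2).

Meinshausen N (2006) Quantile regression forests. \emph{J. Machine Learning Res.} 7.

Mourtada J, Va\v{s}kevi\v{c}ius T, Zhivotovskiy N (2021) Distribution-free robust linear regression. \emph{Math. Statist. Learning} 4.

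Pek\"oz EA, R\"ollin A (2011) New rates for exponential approximation and the theorems of R\'enyi and Yaglom. \emph{Ann. Probab.} 39(2).

Pic R, Dombry C, Naveau P, Taillardat M (2023) Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. \emph{Internat. J. Forecasting} 39(4).

Pinsker MS (1980) Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems Inform. Transmission} 16(2).

Stone CJ (1975) Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3(2).

Tsybakov AB (2009) \emph{Introduction to Nonparametric Estimation} (Springer).

van der Vaart AW, Wellner JA (1996) \emph{Weak Convergence and Empirical Processes} (Springer).

Wu Y, Verd\'u S (2012) Functional properties of minimum mean-square error and mutual information. \emph{IEEE Trans. Inform. Theory} 58(3).

Xu A, Raginsky M (2022) Minimum excess risk in Bayesian learning. \emph{IEEE Trans. Inform. Theory} 68(12).

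Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27(5).

\endgroup
\end{document}
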